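\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Making an Estimated Model True with a Horizon-Free Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plug-in policy is computed for an estimated distribution and then run on inputs from the true one, and the discrepancy accumulates with the horizon. We show that the accumulation can be removed, for all policies and objectives at once, if the decision maker may pass on an input, as in optimal stopping. We construct an online filter that watches $N$ inputs, announces a model, and thereafter discards about an $\epsilon$ fraction of the inputs. Its \emph{entire infinite output} is within total variation $\eta$ of an i.i.d.\ stream from the announced model. We prove: (i) $N=\mathrm{poly}(1/\epsilon,1/\eta)$ suffices for every class of distributions whose Kolmogorov widths in Hellinger distance are $O(k^{-r})$ with $r>1/2$; and (ii) the exponent $1/2$ is sharp. For $s$-smooth densities in dimension $d$, the required $N$ is bounded when $s>d/2$ and at least linear in the horizon when $s\le d/2$. The main tool is a simulation lemma that also allows action-dependent inputs. Over $H$ periods it charges $O(\rho\sqrt{\log H}/\epsilon)$ for a parameter error $\rho$, in place of $\rho\sqrt H$, and in finite dimension the horizon disappears.
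\end{abstract}

\section{Introduction}

\paragraph{The plug-in approach.}
Many sequential decision problems are driven by a stream $X_1,X_2,\ldots$ of independent inputs with a common distribution $F$: offers for an asset, requests for a resource, arrivals to a queue. When $F$ is known, one can solve a dynamic program, run an approximation algorithm, or tune a heuristic in a simulator. When $F$ is unknown, the usual practice is to estimate it from $N$ observations and proceed as though the estimate were exact.

\paragraph{Error propagation under incomplete information.}
If the estimate has Hellinger error $\rho$, the real and modeled streams of length $H$ are at total variation distance up to order $\rho\sqrt H$, and the infinite streams are mutually singular. A guarantee that covers all policies and objectives therefore seems to need $N$ of order $H$, even for a coin. That would rule out learning within a single episode.

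\citet{rzz} found that optimal stopping is far more forgiving. For offers with density proportional to $\exp(-|x-\theta|^\alpha)$ and only $\theta$ unknown, order $(\log H)^2$ observations make the plug-in threshold asymptotically optimal. They suggested that a logarithmic dependence might hold for broad classes of structured problems, and asked how the sample complexity depends on the primitives. Their proof is a fine analysis of one Bellman threshold. We start from a cruder feature of their problem: the player can always let an offer go by.

\paragraph{Main contributions.}
We show that this option can be used to make the estimated model \emph{true}. A filter placed between the world and the policy withholds a small fraction of the inputs. It never alters or delays an input, and it knows nothing about the decision problem. What it lets through has essentially the law of the model, jointly over all periods.

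Our main result is that a number of initial observations \emph{independent of the horizon} suffices for this. The only assumption is that the square-root densities in the class can be approximated by $k$-dimensional linear spaces at a polynomial rate faster than $k^{-1/2}$; see Theorem~\ref{thm:main}. The class may be nonparametric, the input space is arbitrary, and likelihood ratios need not be bounded. At the rate $k^{-1/2}$ the conclusion can fail; see Theorem~\ref{thm:lower}. On the H\"older scale the sample complexity jumps from $O(1)$ to $\Omega(H)$ at smoothness $d/2$; see Corollary~\ref{cor:holder}.

For stopping problems the model must also retain the rare inputs that carry the value. For the family of \citet{rzz}, now with location, scale and shape all unknown, polylogarithmically many observations achieve this; see Theorem~\ref{thm:power} and Corollary~\ref{cor:decision}.

The upper bounds rest on a perturbation result, Theorem~\ref{thm:sim}. With the filter in place, the tolerable parameter error is of order $1/\sqrt{\log H}$ rather than $1/\sqrt H$, uniformly in the dimension. In fixed dimension it does not depend on $H$.

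\paragraph{Potential for broader relevance.}
The guarantee concerns the law of the trajectory, so it needs no Bellman equation, mixing condition or bound on the state space. An approximation ratio proved under the model, a chance constraint checked in simulation and a predicted waiting-time distribution all carry over to the real system, with probabilities changed by at most $\eta$. The policy is used unmodified.

\paragraph{Related literature.}
Our work meets two strands of research. The first is learning in sequential decision problems. Stopping with an unknown distribution is studied by \citet{correa}, \citet{gz} and, for parametric families, \citet{kim}, with rules tailored to that objective. The simulation lemma of \citet{ks} applies to every policy but loses a power of the horizon. Robust dynamic programming \citep{nilim} guards against model error by changing the policy. Horizon-free reinforcement learning \citep{wang,li,zhou} counts whole episodes and depends on the number of states, and work on exogenous inputs \citep{wan} also learns across episodes. These results bound an expected reward. We know of none that controls the law of an unbounded trajectory after a bounded number of observations.

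The second strand produces known randomness from an unknown source. It includes Bernoulli factories \citep{keane}, the conditional probability integral transform \citep{oreilly} and sampling correctors \citep{canonne}. The closest antecedent is the theorem of \citet{burke}, with the reversibility proof of \citet{reich}: departures from a stationary M/M/1 queue are Poisson at the arrival rate, whatever the service rate. If the arrivals are simulated, this thins a Poisson stream of unknown rate to one of known rate. Recently, \citet{fmv} obtained an exact cancellation of an unknown distribution in online metric matching by using the empirical distribution that includes the current request. Either idea can be adapted to our problem on a finite alphabet, and we claim no novelty for that case.

Our filter borrows its swap of a real and a simulated observation from the exchange algorithm of \citet{murray}. A hidden Metropolis walk that decides which steps to discard appears in \citet{sv}; there, as in \citet{dwivedi}, the aim is small discrepancy. Our dimension-free tail estimate is the one behind the Gaussian mechanism of differential privacy \citep{hall}. The smoothness threshold is familiar from a different question, the asymptotic equivalence of experiments \citep{nussbaum,bz}.

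\paragraph{Organization of the paper.}
Section~\ref{sec:form} defines the problem and Section~\ref{sec:filter} the filter. Section~\ref{sec:main} states the sample complexity results and Section~\ref{sec:found} the perturbation theory behind them. Section~\ref{sec:ill} works an example, and Section~\ref{sec:disc} lists limitations and open problems. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

\paragraph{The model.}
The inputs $X_1,X_2,\ldots$ are i.i.d.\ on a standard Borel space $\X$. Their law $F$ is an unknown member of a known class $\D$. The symbol $\bot\notin\X$ denotes an empty period. An \emph{emulator} with sample size $N$ observes $X_1,\ldots,X_N$ and announces a \emph{model} $G$, a probability distribution on $\X\cup\{\bot\}$. In each period $t>N$ it observes $X_t$ and outputs
\[
Y_t\in\{X_t,\bot\},
\]
using only $X_1,\ldots,X_t$ and private randomness. We say that it \emph{passes} when $Y_t=\bot$. The model is never revised.

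\paragraph{Performance metric and objectives.}
For $H\in\mathbb N\cup\{\infty\}$, we call this an $(H,\epsilon,\eta)$-\emph{emulator} for $\D$ if $G(\{\bot\})\le\epsilon$ always and
\begin{equation}\label{eq:def}
\E_F\,\TV\Big(\mathrm{Law}\big((Y_{N+t})_{1\le t\le H}\mid G\big),\,G^{\otimes H}\Big)\le\eta\qquad\text{for every }F\in\D.
\end{equation}
The left side is the emulator's \emph{error}. The sample complexity $N^*(\D;H,\epsilon,\eta)$ is the least $N$ for which such an emulator exists. As in \citet{rzz}, it measures how long one must wait before committing to a model.

A model could satisfy \eqref{eq:def} and still omit rare inputs. We call the emulator $\zeta$-\emph{faithful} if, under every $F\in\D$, with probability at least $1-\eta$,
\begin{equation}\label{eq:faith}
G(B)\ge(1-\epsilon)F(B)-\zeta\qquad\text{for all Borel }B\subseteq\X.
\end{equation}

\paragraph{Admissible distributions and notation.}
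Members $F$ of $\D$ have densities $f$ with respect to a $\sigma$-finite measure $\mu$. We measure the size of $\D$ by its Kolmogorov widths in Hellinger distance,
\[
d_k(\D)=\inf_{\dim V\le k}\ \sup_{F\in\D}\ \inf_{v\in V}\big\|\sqrt f-v\big\|_{L^2(\mu)},
\]
where $V$ ranges over linear subspaces of $L^2(\mu)$. For example, if $\sqrt{f_\vartheta}$ is a $p$ times continuously differentiable $L^2$-valued function of $\vartheta\in[0,1]^m$, piecewise Taylor expansion gives $d_k=O(k^{-p/m})$.

The H\"older class $\mathcal H_d(s,L)$, for $s,L>0$, consists of the densities on $[0,1]^d$ with $f\ge1/2$ and $\|f-1\|_{C^s}\le L$. It has $d_k=O(k^{-s/d})$. We write $|\cdot|$ for a Hilbert space norm. Constants $C$ may change from line to line.

\section{The Exchange Filter}\label{sec:filter}

Suppose for now that the truth is a small, unknown tilt of a known estimate $F_0$:
\begin{equation}\label{eq:tilt}
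F_\theta(dx)\propto e^{\ip{\theta}{T(x)}}F_0(dx),\qquad |T(x)|\le1.
\end{equation}
The known feature map $T$ takes values in $\R^m$ or $\ell^2$. Ordinary rejection sampling would need $\theta$, and substituting an estimate leaves a bias that eventually shows. Algorithm~\ref{alg} keeps a hidden state $Z$ instead.

\begin{algorithm}[ht]
\caption{Exchange filter}\label{alg}
\textbf{Input:} estimate $F_0$, features $T$, positive weight $w$, level $\epsilon$, initial state $Z$. In each period:
\begin{algorithmic}[1]
\State Observe $X$. Independently draw $X'\sim F_0$ and $U$ uniform on $[0,1]$.
\State Set $D=T(X)-T(X')$ and $R=R(Z,D)=w(Z+D)/w(Z)$.
\State Output $Y=X$ if $U\le e^{-\epsilon}R$, and $Y=\bot$ otherwise.
\State If $U\le R$, replace $Z$ by $Z+D$.
\end{algorithmic}
\end{algorithm}

We use two weights. The \emph{Laplace filter} has $w(z)=e^{-\epsilon|z|/2}$ on $\R^m$. The \emph{Gaussian filter} has $w(z)=e^{-|z|^2/(2\sigma^2)}$, that is,
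\begin{equation}\label{eq:gaussR}
R(z,D)=\exp\Big(-\frac{\ip zD}{\sigma^2}-\frac{|D|^2}{2\sigma^2}\Big).
\end{equation}
This formula also makes sense in infinite dimension (Appendix~\ref{app:sim}). In dimension $m$, a period costs one simulated input, two feature evaluations and $O(m)$ arithmetic operations.

\section{Main Results: Sample Complexity}\label{sec:main}

Throughout this section $\epsilon,\eta,\zeta\in(0,1/2]$, except where $\zeta=0$ is stated.

\paragraph{Classes of small width.}
The first result needs no exponential family structure.

\begin{thm}[Horizon-free sample complexity]\label{thm:main}
Suppose $d_k(\D)\le Lk^{-r}$ for all $k\ge1$, where $r>1/2$. There is $C=C(L,r)$ such that
\[
N^*(\D;\infty,\epsilon,\eta)\le(\epsilon\eta)^{-C}.
\]
With $N\le(\epsilon\eta\zeta)^{-C}$, the emulator can also be made $\zeta$-faithful.
\end{thm}

\paragraph{Classes of large width.}
The obstruction is a supply of $k$ orthogonal perturbations of size $k^{-1/2}$. Each is visible over $k$ periods, and a filter that rarely passes cannot cancel them all.

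\begin{thm}[Linear lower bound]\label{thm:lower}
Suppose there are $c_1,c_2>0$ with the following property. For every $k$ there are $F_0\in\D$ and functions $h_1,\ldots,h_k$, orthogonal in $L^2(F_0)$, such that
\[
(1+h_i)F_0\in\D,\qquad \int h_i^2\,dF_0=\frac{c_1}{k},\qquad \sup_x h_i(x)^2\le\frac{c_2}{k}.
\]
Then there is $c>0$ such that $N^*(\D;H,\epsilon,\eta)\ge cH$ whenever $\epsilon,\eta\le c$ and $H\ge1/c$.
\end{thm}

\begin{coro}[Phase transition]\label{cor:holder}
Let $\D=\mathcal H_d(s,L)$. There are $C,c>0$, depending on $d,s,L$, for which the following hold.
\begin{itemize}
\item[(i.)] If $s>d/2$, there is a $0$-faithful $(\infty,\epsilon,\eta)$-emulator with $N\le(\epsilon\eta)^{-C}$.
\item[(ii.)] If $s\le d/2$, then $N^*(\D;H,\epsilon,\eta)\ge cH$ whenever $\epsilon,\eta\le c$ and $H\ge1/c$.
\end{itemize}
\end{coro}

\paragraph{Discussion.}
There is no intermediate regime on this scale: either a bounded wait serves every horizon, or the wait is at least proportional to the horizon. The case $s=d/2$ shows that Theorem~\ref{thm:main} is false for $r=1/2$. The transition is not one of estimation, since these densities can be estimated consistently for every $s>0$.

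\paragraph{Unbounded offers.}
Over $H$ periods one wants $\zeta$ well below $1/H$. For a general class this must cost samples, since a coin with success probability $1/H$ cannot quickly be told from one with probability $0$. For the tails considered by \citet{rzz}, the cost is polylogarithmic.

\begin{thm}[Unknown location, scale and shape]\label{thm:power}
Let $\D$ consist of the densities proportional to $\exp(-|(x-\vartheta_1)/\vartheta_2|^\alpha)$ on $\R$, with $\vartheta=(\vartheta_1,\vartheta_2,\alpha)$ in a compact box in $\R\times(0,\infty)^2$. There is a $\zeta$-faithful $(\infty,\epsilon,\eta)$-emulator with
\[
N\le\Big(\frac{\log(1/\zeta)}{\epsilon\eta}\Big)^{C},
\]
where $C$ depends only on the box.
\end{thm}

\paragraph{Consequences for decisions.}
Consider any problem with $H$ periods whose payoff is a measurable $[0,1]$-valued function of all inputs and actions. Assume that the decision maker may replace an input by $\bot$ before acting. Let $V(G)$ be the optimal expected payoff when inputs are i.i.d.\ from a known $G$. A \emph{planner with ratio} $\kappa\in[0,1]$ measurably maps each $G$ to a policy that earns at least $\kappa V(G)$ under $G$. Put $F^\epsilon=(1-\epsilon)F+\epsilon\delta_\bot$.

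In a \emph{selection problem}, each accepted input earns a nonnegative amount determined by the triple (period, input, action), these amounts add up, and any subset of a feasible set of triples is feasible. Stopping, online knapsack and online matching are examples.

\begin{coro}[Transfer of known-distribution guarantees]\label{cor:decision}
Apply a planner with ratio $\kappa$ to the model of a $\zeta$-faithful $(H,\epsilon,\eta)$-emulator, where $\zeta\ge0$, and run its policy on the emulator's output. Under every $F\in\D$ the expected payoff is at least
\[
\kappa V(F^\epsilon)-2\eta-H\zeta.
\]
In a selection problem, $V(F^\epsilon)\ge(1-\epsilon)V(F)$.
\end{coro}

In particular, take the stopping problem of \citet{rzz} with discount factor $\gamma$, over the class of Theorem~\ref{thm:power}. The filtered plug-in policy has vanishing relative regret as $\gamma\to1$, after an exploration phase polylogarithmic in $1/(1-\gamma)$; see Appendix~\ref{app:dec}.

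\section{Theoretical Foundations: Perturbation Analysis of the Filtered System}\label{sec:found}

We now let the input depend on an action $a$ in a standard Borel space. Thus $F_0(\cdot\mid a)$ and $T(a,\cdot)$ are known, and $F_\theta(\cdot\mid a)$ is given by \eqref{eq:tilt} with one $\theta$ for all $a$. A policy $\pi$ draws $A_t$ given $(A_1,Y_1,\ldots,A_{t-1},Y_{t-1})$. Then $X_t\sim F_\theta(\cdot\mid A_t)$, and the filter runs one step with $F_0(\cdot\mid A_t)$ and $T(A_t,\cdot)$. The action may encode the state of a controlled system.

Let $P^\pi_H$ be the resulting law of $(A_t,Y_t)_{t\le H}$. Let $Q^\pi_H$ be its law in the simulator, where $Y_t$ is drawn from
\[
G(\cdot\mid A_t)=e^{-\epsilon}F_0(\cdot\mid A_t)+(1-e^{-\epsilon})\delta_\bot.
\]

\begin{thm}[Simulation lemma with passes]\label{thm:sim}
Let $\epsilon\in(0,1]$ and $|\theta|\le\epsilon/4$. The following hold for every policy $\pi$.
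\begin{itemize}
\item[(i.)] Let $H<\infty$ and $\delta\in(0,1/2]$, and let $\hat\theta$ be any guess of $\theta$, such as $0$. The Gaussian filter with $\sigma=8\epsilon^{-1}\sqrt{2\log(H/\delta)}$, started from $\mathcal N(\sigma^2\hat\theta,\sigma^2I)$, satisfies
\[
\TV(P^\pi_H,Q^\pi_H)\le\frac{5\,|\theta-\hat\theta|\sqrt{\log(H/\delta)}}{\epsilon}+\delta.
\]
\item[(ii.)] In dimension $m<\infty$, the Laplace filter started from the density proportional to $w$ satisfies
\[
\TV(P^\pi_\infty,Q^\pi_\infty)\le\frac{2\sqrt m\,|\theta|}{\epsilon}.
\]
\end{itemize}
\end{thm}

The ratio $|\theta|/\epsilon$ cannot be improved, even for a coin.

\begin{prop}[Optimal trade-off]\label{prop:opt}
Let $F_0$ be uniform on $\{-1,1\}$ and $T(x)=x$, with no actions. There is a universal $c>0$ such that, if $0<\rho\le\epsilon\le c$ and $H\ge\epsilon^{-2}$, every randomized online rule with $Y_t\in\{X_t,\bot\}$ has
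\[
\max_{\theta\in\{-\rho,0,\rho\}}\TV\big(\mathrm{Law}_\theta(Y_1,\ldots,Y_H),G^{\otimes H}\big)\ge c\rho/\epsilon.
\]
\end{prop}

\paragraph{Interpretation through the hidden state.}
Let $\nu_\theta$ have density proportional to $w(z)e^{\ip\theta z}$. For the Gaussian weight, $\nu_\theta=\mathcal N(\sigma^2\theta,\sigma^2I)$. The filter cannot compute this law, but it preserves it.

\begin{lemma}[One period]\label{lem:step}
Fix the action, and let $Z\sim\nu_\theta$ be independent of $X\sim F_\theta$. The next state $Z^+$ has law $\nu_\theta$, and
\[
\TV\big(\mathrm{Law}(Z^+,Y),\ \nu_\theta\otimes G\big)=\E\big(e^{-\epsilon}R-1\big)_+.
\]
\end{lemma}

When $R\le e^\epsilon$, the output has exactly the model's law and is independent of the next state. The unknown $\theta$ then affects only the law of the hidden state, about which the outputs reveal nothing. Estimation error is paid for once, through the initial state, instead of in every period.

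\paragraph{Outline of the proofs.}
Theorem~\ref{thm:sim} follows by iterating Lemma~\ref{lem:step}. To reach an infinite horizon in infinite dimension, we restart the Gaussian filter at doubling times with a better guess $\hat\theta$, leaving the model unchanged. A restart at time $n$ costs order $|\theta-\hat\theta|\sqrt{\log n}$, so \emph{any} polynomial rate of estimation makes the costs summable.

For Theorem~\ref{thm:main}, the condition $r>1/2$ lets us write $\sqrt f=\ip{u_f}{\phi}$ with $\int|\phi|^2d\mu<\infty$. Expanding the logarithm in tensor powers then gives \eqref{eq:tilt} outside a set of small probability, on which we always pass. For Theorem~\ref{thm:lower}, Bessel's inequality shows that the discarded inputs carry almost none of the score of a randomly chosen perturbation.

\section{An Illustration}\label{sec:ill}

A seller posts a price $a\in[0,1]$, and a customer buys ($X=1$) with log-odds $\vartheta_1+\vartheta_2a$. Let $F_0$ be the demand model for an estimate $\hat\vartheta$. Then \eqref{eq:tilt} holds with $T(a,x)=x(1,a)/\sqrt2$ and $\theta=\sqrt2(\vartheta-\hat\vartheta)$. To pass is to decline the sale, if there is one, and record an empty period.

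If $|\vartheta-\hat\vartheta|\le\epsilon/6$, Theorem~\ref{thm:sim}(ii) puts the infinite record of prices and sales within $4|\vartheta-\hat\vartheta|/\epsilon$ of its simulated law. This holds for every pricing and replenishment policy. With an error of $5\times10^{-4}$ and $\epsilon=0.04$, the bound is $0.05$, and the filter stores two numbers. Without the filter, at any fixed price where the estimated demand is inexact, the distance tends to $1$.

\section{Discussion and Open Problems}\label{sec:disc}

The results need the option to pass, so they do not cover systems that must serve every arrival. Outside selection problems, the benchmark is the informed optimum with an $\epsilon$ fraction of inputs removed at random. The model and policy are fixed after $N$ periods, but the filter keeps reading the stream. We have not optimized the exponents $C$, and we do not claim that the general emulator of Theorem~\ref{thm:main} is computationally efficient.

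Two questions seem central. Theorems~\ref{thm:main} and~\ref{thm:lower} identify the critical exponent and settle the H\"older scale, but some classes satisfy neither hypothesis, and an exact characterization is open. We also do not know whether the factor $\sqrt{\log H}$ in Theorem~\ref{thm:sim}(i) is necessary in a dimension-free bound.

\appendix

\section{Analysis of the Exchange Filter}\label{app:sim}

When the features lie in $\ell^2$, the state lies in $\R^{\mathbb N}$ and $\nu_\theta$ is the product of the laws $\mathcal N(\sigma^2\theta_i,\sigma^2)$. In \eqref{eq:gaussR}, $\ip zD$ is the limit of the partial sums of $\sum_iz_iD_i$. For each $D\in\ell^2$ this limit exists $\nu_\theta$-almost surely; where it does not, we set $R=1$.

For both filters, every $D$ and every measurable $\Phi\ge0$,
\begin{equation}\label{eq:cm}
R(z+D,-D)=\frac1{R(z,D)},\qquad
\int\Phi(z+D)R(z,D)\,\nu_\theta(dz)=e^{-\ip\theta D}\int\Phi\,d\nu_\theta.
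\end{equation}
The first identity is immediate. The second is a change of variables in $\R^m$. In $\R^{\mathbb N}$, write $z=\sigma^2\theta+\sigma\xi$ with $\xi$ standard Gaussian. The second identity is then the Cameron--Martin formula $\E[\Psi(\xi+h)e^{-\ip\xi h-|h|^2/2}]=\E\Psi(\xi)$ with $h=D/\sigma\in\ell^2$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The triple $(Z,X,X')$ has law $\mathsf m=\nu_\theta\otimes F_\theta\otimes F_0$. With $D=T(x)-T(x')$, let $\iota(z,x,x')=(z+D,x',x)$. By \eqref{eq:tilt},
\[
e^{-\ip\theta D}F_\theta(dx)F_0(dx')=F_0(dx)F_\theta(dx').
\]
Together with \eqref{eq:cm}, this gives $R\circ\iota=1/R$ and
\begin{equation}\label{eq:inv}
\int(\Psi\circ\iota)\,R\,d\mathsf m=\int\Psi\,d\mathsf m\qquad\text{for all measurable }\Psi\ge0.
\end{equation}

Taking $\Psi=\Phi(z)\min(1,R)$ yields
\[
\E[\Phi(Z+D)\min(1,R)]=\E[\Phi(Z)\min(1,R)].
\]
Adding $\E[\Phi(Z)(1-\min(1,R))]$ to both sides shows that $Z^+\sim\nu_\theta$.

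Let $\Lambda$ be the restriction of the law of $(Z^+,Y)$ to $\{Y\ne\bot\}$. On this event $U\le R$, so $Z^+=Z+D$. Taking $\Psi=\Phi(z,x')$ in \eqref{eq:inv}, we get
\[
\int\Phi\,d\Lambda=\E\big[\Phi(Z+D,X)\min(1,e^{-\epsilon}R)\big]
\le e^{-\epsilon}\E[\Phi(Z+D,X)R]=e^{-\epsilon}\int\Phi\,d(\nu_\theta\otimes F_0).
\]
Hence $\Lambda\le e^{-\epsilon}\nu_\theta\otimes F_0$. The case $\Phi=1$ shows that the missing mass is $\E(e^{-\epsilon}R-1)_+$.

On $\{Y=\bot\}$ the law of $Z^+$ is $\nu_\theta-\Lambda(\cdot\times\X)$, which is at least $(1-e^{-\epsilon})\nu_\theta$. So the law of $(Z^+,Y)$ lies below $\nu_\theta\otimes G$ on $\{Y\neq\bot\}$ and above it on $\{Y=\bot\}$. Their distance is the missing mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $\delta_0$ bound the right side of Lemma~\ref{lem:step} for all actions. One period acts on the pair (history, state) as a Markov kernel, which does not increase total variation. Under $Q^\pi_t\otimes\nu_\theta$ the state is independent of the history and the next action. By Lemma~\ref{lem:step}, the kernel maps this law to within $\delta_0$ of $Q^\pi_{t+1}\otimes\nu_\theta$. If $Z_0$ is the initial state, induction gives
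\begin{equation}\label{eq:iter}
\TV(P^\pi_H,Q^\pi_H)\le\TV(\mathrm{Law}(Z_0),\nu_\theta)+H\delta_0.
\end{equation}

(i) Condition on $D$ and put $\tau=|D|/\sigma\le2/\sigma$. The case $\tau=0$ contributes nothing. Otherwise, under $\nu_\theta$ we have $R=e^{-\ip\theta D}W$, where $W=e^{\tau\xi-\tau^2/2}$ and $\xi\sim\mathcal N(0,1)$. Since $|\ip\theta D|\le\epsilon/2$,
\[
\E(e^{-\epsilon}R-1)_+\le\E\big[W\mathbf 1\{W>e^{\epsilon/2}\}\big]
=\Prob\Big(\xi>\frac{\epsilon}{2\tau}-\frac\tau2\Big).
\]
As $\sigma^2\ge8/\epsilon$, the threshold is at least $\epsilon\sigma/4-1/\sigma\ge\epsilon\sigma/8=\sqrt{2\log(H/\delta)}$. We may therefore take $\delta_0=\delta/H$. The first term of \eqref{eq:iter} is the distance between two shifts of a Gaussian law, and is at most $\sigma|\theta-\hat\theta|/\sqrt{2\pi}$. The claim follows because $8/\sqrt\pi<5$.

(ii) Here $R\le e^{\epsilon|D|/2}\le e^\epsilon$, so $\delta_0=0$. The law $\nu_0$ is that of $\sqrt\Gamma\,\xi$, where $\xi\sim\mathcal N(0,I_m)$ and $\Gamma$ is an independent gamma variable with shape $(m+1)/2$ and rate $\epsilon^2/8$. Since $\nu_0$ is centered and $4|\theta|^2/\epsilon^2\le1/4$,
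\[
\mathrm{KL}(\nu_0\|\nu_\theta)=\log\int e^{\ip\theta z}\nu_0(dz)
=-\frac{m+1}2\log\Big(1-\frac{4|\theta|^2}{\epsilon^2}\Big)\le\frac{8(m+1)|\theta|^2}{3\epsilon^2}.
\]
Pinsker's inequality bounds \eqref{eq:iter} by $2\sqrt m|\theta|/\epsilon$ for every $H$. Total variation on infinite sequences is the limit of its values on initial segments.
\end{proof}

\section{From Finite to Infinite Horizons}

\begin{lemma}[Restarting]\label{lem:restart}
Fix $\epsilon,b\in(0,1]$, $K\ge1$ and $N\ge2$, and put $n_j=2^jN$. Suppose the first $N$ inputs determine a distribution $\hat F$, a Borel set $\Sc\subseteq\X$ and a map $T$ from $\Sc$ to the unit ball of $\ell^2$. Suppose the first $n_j$ inputs determine $\hat\theta_j\in\ell^2$, with $\hat\theta_0=0$.

Assume that for each $F\in\D$ there are an event $\Omega$ and a vector $\theta\in\ell^2$, determined by $F$ and the first $N$ inputs, such that on $\Omega$ we have $dF=e^{\ip\theta T}d\hat F$ on $\Sc$, and
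\[
\Prob(\Omega^c)\le KN^{-b},\qquad \E\big[|\hat\theta_j-\theta|\mathbf 1_\Omega\big]\le Kn_j^{-b}\quad(j\ge0).
\]
Then there is an emulator whose model equals $e^{-2\epsilon}\hat F(\cdot\cap\Sc)$ on $\X$ and whose infinite-horizon error is at most
\[
\eta_N=C_b\,K\epsilon^{-2}N^{-b}\sqrt{\log N}.
\]
Moreover, $G(\{\bot\})\le2\epsilon+\hat F(\Sc^c)$, and with probability at least $1-\eta_N$ we have $G(B)\ge(1-3\epsilon)F(B)-F(\Sc^c)$ for all Borel $B\subseteq\X$.
\end{lemma}

\begin{proof}
Let $\Omega'=\Omega\cap\{|\theta|\le\epsilon^2/28\}$. Markov's inequality with $j=0$ gives $\Prob(\Omega'^c)\le29K\epsilon^{-2}N^{-b}$. Condition on the first $N$ inputs and suppose that $\Omega'$ holds.

\emph{Step 1: absorbing the complement of $\Sc$.} Replace each later input by a new symbol $*$ if it lies outside $\Sc$, and also, independently, with probability $1-e^{-\epsilon}$. For $|v|\le1$ define
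\[
p(v)=1-e^{-\epsilon}\min\Big\{1,\int_{\Sc}e^{\ip vT}d\hat F\Big\},\qquad
J(v)=\Big(v,\ \log\frac{p(v)}{p(0)}\Big).
\]
The modified inputs have law $\bar F=e^{-\epsilon}F|_{\Sc}+p(\theta)\delta_*$. The law $\bar F_0=e^{-\epsilon}\hat F|_{\Sc}+p(0)\delta_*$ is known. Put $\bar T=(T,0)$ on $\Sc$ and $\bar T(*)=(0,1)$. Then $d\bar F=e^{\ip{J(\theta)}{\bar T}}d\bar F_0$.

On the unit ball, $p\ge\epsilon/2$ and $p$ has Lipschitz constant at most $e$. So $J$ has Lipschitz constant at most $1+2e/\epsilon\le7/\epsilon$. In particular $|J(\theta)|\le\epsilon/4$.

\emph{Step 2: one block.} Project $\hat\theta_j$ onto the unit ball, which does not increase its distance from $\theta$. In periods $n_j+1,\ldots,n_{j+1}$, run a fresh Gaussian filter for $(\bar F_0,\bar T)$ with $H=n_j$, $\delta=1/n_j$ and guess $J(\hat\theta_j)$. Report an output $*$ as $\bot$. By Theorem~\ref{thm:sim}(i), conditionally on everything up to time $n_j$, the law of this block is within
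\[
e_j=35\,\epsilon^{-2}|\hat\theta_j-\theta|\sqrt{2\log n_j}+1/n_j
\]
of $G^{\otimes n_j}$. The model $G$ is the same in every block.

\emph{Step 3: all blocks.} Consider the sequence that uses the real outputs in the first $j$ blocks and fresh draws from $G$ afterwards. Its laws for $j$ and $j+1$ differ by at most the conditional expectation of $e_j$. Summing over $j$ and averaging over the first $N$ inputs bounds the expected distance from $G^{\otimes\infty}$ by
\[
\Prob(\Omega'^c)+\sum_{j\ge0}\E[e_j\mathbf 1_{\Omega'}]\le\eta_N.
\]
By convexity, conditioning only on $G$ does not increase this expectation.

The bound on $G(\{\bot\})$ is immediate. On $\Omega'$ we have $\hat F\ge e^{-\epsilon}F$ on $\Sc$, hence $G\ge e^{-3\epsilon}F$ on $\Sc$, which gives the last claim.
\end{proof}

\section{Proofs of the Upper Bounds}

The next lemma is where the exponent $1/2$ enters.

\begin{lemma}[Features from approximation]\label{lem:embed}
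Let $\mathcal K\subset L^2(\mu)$ and $r>1/2$. Let $V_0\subseteq V_1\subseteq\cdots$ be subspaces with $\dim V_j\le C_02^j$. Suppose that $\|g\|_2\le L$ and $\mathrm{dist}(g,V_j)\le L2^{-jr}$ for all $g\in\mathcal K$ and $j\geq0$. Then there are $\phi:\X\to\ell^2$ and vectors $u_g\in\ell^2$ such that, for $g,g'\in\mathcal K$,
\[
g=\ip{u_g}\phi\ \text{ a.e.},\qquad \int|\phi|^2d\mu\le C,\qquad |u_g-u_{g'}|\le CL^{1-\omega}\|g-g'\|_2^{\omega}.
\]
Here $\omega\in(0,1)$ depends only on $r$, and $C$ only on $r$ and $C_0$. If also $\sup_x v(x)^2\le C_02^j\|v\|_2^2$ for all $j$ and $v\in V_j$, then $\sup_x|\phi(x)|\le C$.
\end{lemma}

\begin{proof}
Let $q=(r+1/2)/2$ and $\omega=1-q/r$. Let $(e_{ji})_i$ be an orthonormal basis of $V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$. Define
\[
\phi(x)=\big(2^{-jq}e_{ji}(x)\big)_{j,i},\qquad u_g=\Big(2^{jq}\int g\,e_{ji}\,d\mu\Big)_{j,i}.
\]
Then $\int|\phi|^2d\mu\le C_0\sum_j2^{j(1-2q)}$, which is finite because $q>1/2$. Set $\phi=0$ on the null set where it is not in $\ell^2$. Under the extra hypothesis, $\sum_ie_{ji}(x)^2\le C_02^j$, so the same series bounds $|\phi(x)|^2$.

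The projection of $g$ onto $V_j\ominus V_{j-1}$ has norm at most $L2^{-(j-1)r}$. Hence $u_g\in\ell^2$, because $q<r$. The series $\ip{u_g}\phi$ converges almost everywhere, and to $g$ in $L^2$, so it equals $g$ a.e.

Finally, let $0<\Delta=\|g-g'\|_2\le2L$. Splitting the sum where $2^{jr}=2L/\Delta$ gives
\[
|u_g-u_{g'}|^2\le\sum_{j\ge0}2^{2jq}\min\big\{\Delta^2,\,4L^22^{-2(j-1)r}\big\}\le CL^{2q/r}\Delta^{2-2q/r}.\qedhere
\]
\end{proof}

We also use the minimum distance estimate \citep[Chapters 6 and 7]{dl}. Given densities $f_1,\ldots,f_M$ and $n$ i.i.d.\ draws from any density $f$, it selects $\hat f_n\in\{f_1,\ldots,f_M\}$ with
\begin{equation}\label{eq:mde}
\E\|\hat f_n-f\|_1\le3\min_i\|f_i-f\|_1+C\sqrt{\log(2M)/n},
\end{equation}
where $C$ is universal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants depend only on $L$ and $r$.

\emph{Step 1: features.} For each $j\geq0$ choose a space of dimension at most $2^j$ within $2L2^{-jr}$ of every $\sqrt f$. Let $V_j$ be the sum of the spaces with indices $0,\ldots,j$. Lemma~\ref{lem:embed}, with $C_0=2$ and $\max(2L,1)$ in place of $L$, gives a representation $\sqrt f=\ip{u_f}\phi$.

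\emph{Step 2: estimation.} Let $\delta\in(0,1]$. Some space of dimension $k\le C\delta^{-1/r}$ lies within $\delta$ of every $\sqrt f$, and its unit ball is covered by $(3/\delta)^k$ balls of radius $\delta$. So $\{\sqrt f:F\in\D\}$ contains a $4\delta$-net of itself whose log-cardinality is at most $C\delta^{-1/r}\log(3/\delta)\le C\delta^{-2}$.

Apply \eqref{eq:mde} to this net with $\delta=n^{-1/4}$, and recall that
\[
\|\sqrt f-\sqrt g\|_2^2\le\|f-g\|_1\le2\|\sqrt f-\sqrt g\|_2.
\]
Using Jensen's inequality, we obtain estimates $\hat f_n$, each taking finitely many values in $\D$, with
\begin{equation}\label{eq:rate}
\E\|\hat f_n-f\|_1\le Cn^{-1/4},\qquad \E|u_{\hat f_n}-u_f|\le Cn^{-b},\qquad b=\omega/8.
\end{equation}

\emph{Step 3: localization.} Write $\hat f=\hat f_N$, let $\hat F$ be its law, and put $M=N^{b/2}$. Define
\[
\Sc=\Big\{x:\hat f(x)>0,\ |\phi(x)|\le M\hat f(x)^{1/2}\Big\},\qquad
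\psi=\frac{\phi}{2M\hat f^{1/2}},\qquad v=2M(u_f-u_{\hat f}).
\]
Then $\hat F(\Sc^c)\le M^{-2}\int|\phi|^2d\mu\le CN^{-b}$ always. By \eqref{eq:rate}, also $\E F(\Sc^c)\le CN^{-b}$. On $\Sc$ we have $|\psi|\le1/2$ and, almost everywhere,
\[
(f/\hat f)^{1/2}=1+\ip v\psi.
\]
The event $\Omega=\{|v|\le1/2\}$ has $\Prob(\Omega^c)\le CMN^{-b}$.

\emph{Step 4: the exponential family.} In the separable Hilbert space $\bigoplus_{i\ge1}(\ell^2)^{\otimes i}$, which we identify with $\ell^2$, put
\[
T(x)=\big(\psi(x)^{\otimes i}\big)_{i\ge1},\qquad
\Theta(y)=\Big(\frac{2(-1)^{i-1}}i\,y^{\otimes i}\Big)_{i\ge1}\quad\text{for }|y|\le\tfrac12.
\]
Then $|T|^2\le1/3$. On $\Omega$, the vector $\theta=\Theta(v)$ satisfies
\[
\ip\theta T=2\log(1+\ip v\psi)=\log(f/\hat f)\qquad\text{a.e.\ on }\Sc.
\]
Since $|y^{\otimes i}-\tilde y^{\otimes i}|\le i2^{1-i}|y-\tilde y|$ on the ball of radius $1/2$, the map $\Theta$ is $3$-Lipschitz. Let $\Pi$ be the projection onto that ball, and set
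\[
\hat\theta_j=\Theta\Big(\Pi\big(2M(u_{\hat f_{n_j}}-u_{\hat f})\big)\Big).
\]
Then $\hat\theta_0=0$, and on $\Omega$ we have $|\hat\theta_j-\theta|\le6M|u_{\hat f_{n_j}}-u_f|$.

\emph{Step 5: conclusion.} By \eqref{eq:rate}, Lemma~\ref{lem:restart} applies with $K=CN^{b/2}$. Use it with $\epsilon/3$ in place of $\epsilon$. The error is at most $\eta_N=C\epsilon^{-2}N^{-b/2}\sqrt{\log N}$, and $G(\{\bot\})\le2\epsilon/3+CN^{-b}$. Both requirements of an emulator are met for some $N\le(\epsilon\eta)^{-C}$.

By Markov's inequality for $F(\Sc^c)$, condition \eqref{eq:faith} fails with probability at most $\eta_N+CN^{-b}/\zeta$. All three requirements are met for some $N\le(\epsilon\eta\zeta)^{-C}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}(i)]
Since $1/2\le f\le1+L$, the functions $\sqrt f$ are bounded in $C^s$. In Step 1 above, let $V_j$ consist of the piecewise polynomials of degree less than $s$ on the dyadic cubes of side $2^{-\lfloor j/d\rfloor}$. Taylor's theorem gives the approximation hypothesis with $r=s/d>1/2$. Equivalence of norms for polynomials on a cube gives the extra hypothesis of Lemma~\ref{lem:embed}, so $\phi$ is bounded. As $\hat f\ge1/2$, we have $\Sc=[0,1]^d$ once $N$ exceeds a constant. Then $F(\Sc^c)=0$, and Step 5 gives \eqref{eq:faith} with $\zeta=0$.
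\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Constants depend only on the box.

\emph{Step 1: estimation.} With $y=1/\alpha$, the mean, variance and kurtosis are
\[
\vartheta_1,\qquad \vartheta_2^2\,\frac{\Gamma(3y)}{\Gamma(y)},\qquad \frac{\Gamma(5y)\Gamma(y)}{\Gamma(3y)^2}.
\]
The logarithm of the kurtosis has derivative $[\chi(5y)+\chi(y)-2\chi(3y)]/y$, where $\chi(u)=u\Gamma'(u)/\Gamma(u)$. This is positive because $\chi''(u)=\sum_{n\ge1}2n/(n+u)^3>0$. Hence on the box, $\vartheta$ is a Lipschitz function of the first four moments. Choosing a parameter whose moments are closest to the empirical ones gives $\E|\hat\vartheta_n-\vartheta|\le Cn^{-1/2}$.

\emph{Step 2: features.} Take $B=(2+\log(3/(\epsilon\zeta)))^C$, large enough that every member of $\D$ gives mass at most $\epsilon\zeta/3$ to the complement of $\Sc=[-B,B]$. Let $g_\vartheta$ be the log-density restricted to $\Sc$. Let $\beta$ be the minimum of $1$ and the smallest $\alpha$ in the box. From the formula for the density,
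\[
\|g_\vartheta\|_\infty\le B^C,\qquad
|g_\vartheta(x)-g_{\vartheta'}(x')|\le B^C\big(|x-x'|^\beta+|\vartheta-\vartheta'|^\beta\big).
\]
Divide $\Sc$ into $2^j$ equal cells, and let $V_j$ be the step functions on them. The oscillations $o_i$ of $g_\vartheta$ on the cells satisfy $o_i\le B^C2^{-j\beta}$. By unimodality, $\sum_io_i\le B^C$. In $L^2$ of the uniform law on $\Sc$, therefore,
\[
\mathrm{dist}(g_\vartheta,V_j)^2\le2^{-j}\sum_io_i^2\le B^C2^{-j(1+\beta)}.
\]
Lemma~\ref{lem:embed} applies with $r=(1+\beta)/2$, including its extra hypothesis. After rescaling $\phi$ by a constant, we obtain $g_\vartheta=\ip{u_\vartheta}T$ a.e., with $|T|\le1$ and $|u_\vartheta-u_{\vartheta'}|\le B^C|\vartheta-\vartheta'|^{\beta\omega}$.

\emph{Step 3: conclusion.} Let $\hat F$ have parameter $\hat\vartheta_N$, let $\Omega$ be the sure event, and put
\[
\theta=u_\vartheta-u_{\hat\vartheta_N},\qquad \hat\theta_j=u_{\hat\vartheta_{n_j}}-u_{\hat\vartheta_N}.
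\]
Lemma~\ref{lem:restart} applies with $K=B^C$, $b=\beta\omega/2$ and $\epsilon/3$ in place of $\epsilon$. We have $\hat F(\Sc^c)\le\epsilon/3$ and $F(\Sc^c)\le\zeta$. Finally, $\eta_N\le\eta$ for some $N\le(B/(\epsilon\eta))^C$, which is a bound of the stated form.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If the claim fails, there is a sequence of emulators along which $H\to\infty$ and $\epsilon,\eta,N/H\to0$. Take $k=H$ in the hypothesis, and note that $\int h_i\,dF_0=0$. Let $I$ be uniform on $\{1,\ldots,H\}$. Under $\Prob_0$ the inputs have law $F_0$ and are independent of $I$. Under $\Prob_1$, given $I$, they have law $(1+h_I)F_0$. With $h_i(\bot)=0$ and sums over $N<t\le N+H$, put
\[
S=\sum_th_I(X_t),\qquad S'=\sum_th_I(Y_t).
\]
The summands are $O(H^{-1/2})$ uniformly. By the central limit theorem, $S$ converges in law to $\mathcal N(0,c_1)$ under $\Prob_0$ and to $\mathcal N(c_1,c_1)$ under $\Prob_1$.

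\emph{Step 1: the two laws of $S'$ merge.} The two laws of $(I,X_1,\ldots,X_N)$ have $\chi^2$-divergence $(1+c_1/H)^N-1\to0$. So the two laws of $(I,G)$ are at distance $o(1)$. Applying \eqref{eq:def} for each value of $I$, the two laws of $(I,G,(Y_t)_t)$ are at distance at most $2\eta+o(1)\to0$. The same holds for $S'$.

\emph{Step 2: $S-S'\to0$ under $\Prob_0$.} Given the emulator's private randomness and $X_1,\ldots,X_{t-1}$, let $r_t(x)\in\{0,1\}$ indicate that it would pass on $X_t=x$. Put $\bar r=\sum_tr_t\le H$. The expected number of passes is $\E_0\int\bar r\,dF_0$, which is at most $(\epsilon+\eta)H$ by \eqref{eq:def}. Write
\[
S-S'=\sum_t\Big(h_I(X_t)r_t(X_t)-\int h_Ir_t\,dF_0\Big)+\int h_I\bar r\,dF_0.
\]
The first term is a sum of martingale differences. Its second moment is at most $(c_2/H)\,\E_0\int\bar r\,dF_0\le c_2(\epsilon+\eta)$. For the second term, $I$ is independent of $\bar r$, so Bessel's inequality gives
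\[
\E_0\Big(\int h_I\bar r\,dF_0\Big)^2\le\frac{c_1}{H^2}\,\E_0\int\bar r^2dF_0\le c_1(\epsilon+\eta).
\]

\emph{Step 3: contradiction.} On the first $N+H$ periods, $\E_0(d\Prob_1/d\Prob_0)^2=(1+c_1/H)^{N+H}$ stays bounded. By Cauchy--Schwarz, $S-S'\to0$ in $\Prob_1$-probability as well. So $S'$ has the same two distinct limit laws as $S$, contradicting Step 1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}(ii)]
Let $F_0$ be uniform. Choose distinct $\xi_1,\ldots,\xi_k\in\{1,\ldots,\lceil k^{1/d}\rceil\}^d$ and put $h_i(x)=\sqrt{2c_1/k}\,\cos(2\pi\ip{\xi_i}x)$. These functions are orthogonal, have mean zero, and satisfy
\[
\|h_i\|_{C^s}\le C\sqrt{c_1}\,k^{s/d-1/2}\le C\sqrt{c_1}.
\]
For small $c_1$, every $1+h_i$ lies in $\mathcal H_d(s,L)$. Theorem~\ref{thm:lower} applies with $c_2=2c_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $\eta$ be the maximum in the statement, and let $\delta$ be a small universal constant fixed below. Assume $\epsilon\le\delta^3$. If $\eta\ge\delta$ we are done, so assume $\eta<\delta$.

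Consider the first $n=\lfloor\delta^4/\epsilon^2\rfloor$ periods. Let $S$ be the sum of the inputs, $K$ the number of passes, and $\Phi$ the sign of the sum of the released inputs. The likelihood ratios of $\theta=\pm\rho$ against $\theta=0$ differ by $\Delta=2\sinh(\rho S)/\cosh^n\rho$. Since $\rho^2n\le1$, there are universal $c',C$ with
\[
\E_0|\Delta|\ge2e^{-1/2}\rho\,\E_0|S|\ge c'\rho\sqrt n,\qquad
\E_0\Delta^2\le2(\cosh^n(2\rho)-1)\le C\rho^2n.
\]
When $|S|>K$, $\Phi$ is the sign of $\Delta$. By Cauchy--Schwarz,
\[
4\eta\ge\E_\rho\Phi-\E_{-\rho}\Phi=\E_0[\Delta\Phi]\ge\rho\sqrt n\,\big(c'-C\,\Prob_0(|S|\le K)^{1/2}\big).
\]
Markov's inequality under $G^{\otimes n}$ gives $\Prob_0(K>\delta\sqrt n)\le\epsilon\sqrt n/\delta+\eta\le2\delta$. Also $\Prob_0(|S|\le\delta\sqrt n)\le C(\delta+n^{-1/2})\le C\delta$. For small $\delta$ we conclude that $4\eta\ge c'\rho\sqrt n/2$. The claim follows because $n\ge\delta^4/(2\epsilon^2)$.
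\end{proof}

\section{Proof of Corollary~\ref{cor:decision}}\label{app:dec}

\begin{proof}
By \eqref{eq:def}, the expected payoff is at least $\kappa\,\E V(G)-\eta$. Suppose \eqref{eq:faith} holds. By passing with a suitable input-dependent probability, a policy facing $G$ can turn its input law into the one that equals $G\wedge(1-\epsilon)F$ on $\X$. That law is within $\zeta$ of $F^\epsilon$, so $V(G)\ge V(F^\epsilon)-H\zeta$. Since \eqref{eq:faith} fails with probability at most $\eta$, the first claim follows.

For a selection problem under $F^\epsilon$, fill each empty period with a private draw from $F$. Run any policy for $F$ on the completed stream, and carry out only the acceptances of real inputs. The result is feasible. Each period is real with probability $1-\epsilon$, independently of the completed stream, so the expected payoff is multiplied by $1-\epsilon$.
\end{proof}

\paragraph{Application to discounted stopping.}
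Let $h=1/(1-\gamma)\to\infty$, let $V^*$ be the full-information value, and let never stopping earn $0$. Then $V^*\ge\gamma\,\E X_+$ is bounded away from $0$ on the box. Take $H=\lceil h^2\rceil$ and $B=(\log h)^C$, with $C$ large enough that $H\,\E(X-B)_+\le1/h$.

Consider the selection problem with payoff $\gamma^\tau\min\{(X_\tau)_+,B\}/B$ for $\tau\le H$. The optimal stationary rule of the original problem earns at most $\gamma^HV^*$ after period $H$. Hence $B\,V(F)\ge(1-\gamma^H)V^*-1/h$.

Apply Theorem~\ref{thm:power} with $\epsilon=\eta=1/(B\log h)$ and $\zeta=\eta/H$, so that $N$ is polylogarithmic in $h$. Plan by backward induction under $G$, stopping only at positive offers. By Corollary~\ref{cor:decision}, the real discounted reward, including the cost of waiting, is at least
\[
\gamma^N\Big((1-\epsilon)\big((1-\gamma^H)V^*-1/h\big)-3\eta B\Big)=(1-o(1))\,V^*,
\]
uniformly over the box.

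\end{document}
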